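# On the Low-Lying Spectrum of Finite Population Processor Shared Queues: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sojourn time density in a Markovian processor-shared queue with $N$ potential users is governed by an $N\times N$ tridiagonal matrix. Zhen and Knessl used formal matched expansions to describe its eigenvalues and eigenvectors of fixed index as $N\to\infty$, for a fixed traffic intensity $\rho\neq1$ and for $\rho-1=O(N^{-1/3})$. We prove their formulas, with one normalization constant corrected. The symmetrized matrix is a discrete Schrödinger operator with a convex potential, so a single short lemma gives the Hermite limit in every case. A second lemma controls the tails of the eigenvectors.

**Keywords:** Finite population, processor sharing, eigenvalue, eigenvector, convexity.

## 1 Introduction

Under the processor sharing (PS) discipline, which goes back to Kleinrock [1], a server divides its capacity equally among the customers present. In the finite population model there are $N$ customers, each of whom alternates between an exponential idle period and an exponential service request. The traffic intensity $\rho$ is $N$ times the request rate of one idle customer, divided by the service rate. Sojourn times for large $N$ were studied by Mitra and Morrison (see [2], [3]).

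The tail of the sojourn time is determined by the eigenvalues nearest zero of a tridiagonal matrix. In [4] Zhen and Knessl expand the eigenvalues of fixed index, and their eigenvectors, for $\rho<1$, $\rho>1$ and $\rho-1=O(N^{-1/3})$. These results are applied in [5]. The derivation in [4] sets up a separate singular perturbation problem for each case, and it assumes both the form of the expansions and their matching. We know of no earlier proof.

Harmonic approximation of low eigenvalues is a classical idea (see [6]). For difference operators it is justified by microlocal methods in [7]; see also [8]. The work closest to ours in method is that of Chazottes, Collet and Méléard [9] on killed birth-and-death processes. Symmetrization, a maximum principle, compactness and approximate eigenvectors all appear there. The theorems of [7] and [9] concern coefficients that are smooth functions of one scaled variable, whereas ours depend on both $n$ and $n/N$.

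In this paper we use the fact that the potential of the symmetrized matrix is convex for every $N$ and $\rho$. A Taylor expansion near its minimum then confines all sign changes of an eigenvector to one window, and counting them identifies the limit. No localization argument or decay estimate is needed for the eigenvalues, and the three cases differ only in that Taylor expansion. The $O(N^{-1})$ term for $\rho<1$, whose derivation is omitted in [4], comes from the textbook formula for an anharmonic oscillator. For the tails we take the trial functions of [4] and verify them by comparing ratios, in the spirit of discrete WKB theory (see [10]). No result of [4] is assumed.

In section 2 we symmetrize the problem. Section 3 states the results and section 4 proves them.

## 2 Statement of the problem

Take the service rate to be one and set
$$b_n=\rho\Big(1-\frac{n+1}{N}\Big),\qquad q_n=\frac{n}{n+1}.$$
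The sojourn time density of a customer who finds $n$ others present satisfies $p_n'=b_np_{n+1}+q_np_{n-1}-(1+b_n)p_n$. Its modes $e^{-\nu_jt}\phi_j(n)$, ordered so that $\nu_0<\nu_1<\cdots$, solve
$$b_n\phi_j(n+1)+q_n\phi_j(n-1)=(1+b_n-\nu_j)\phi_j(n),\qquad 0\le n\le N-1.\tag{2.1}$$

Let $w_n=(n+1)b_0\cdots b_{n-1}$ and $u_n=\sqrt{w_n}\,\phi_j(n)$. Then (2.1) reads $\mathbf Hu=\nu_ju$, where $\mathbf H$ is the symmetric matrix
$$(\mathbf Hu)_n=a_n(u_n-u_{n-1})-a_{n+1}(u_{n+1}-u_n)+W_nu_n,\tag{2.2}$$
$$a_n=\sqrt{b_{n-1}q_n}=\sqrt{\rho\Big(1-\frac nN\Big)\frac n{n+1}},\qquad W_n=1+b_n-a_n-a_{n+1}.$$
Note that $a_0=a_N=0$. The sequence $a_n$ is concave, being the geometric mean of two nonnegative concave sequences, and $b_n$ is linear. Hence **$W_n$ is convex.**

Let $\psi_i(z)=e^{-z^2/4}\mathrm{He}_i(z)$, where $\mathrm{He}_i$ is the monic Hermite polynomial. We use three classical facts.

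* The eigenvalues of a symmetric tridiagonal matrix with negative off-diagonal entries are simple. The $j$th eigenvector, counted from the bottom starting at $j=0$, has exactly $j$ sign changes [11].
* The equation $-\psi''+z^2\psi/4=\mu\psi$ has a nonzero bounded solution on $\mathbb R$ exactly when $\mu=i+\frac12$ for an integer $i\ge0$. The solution is then a multiple of $\psi_i$, which has $i$ zeros, all simple. Also $z\psi_i=\psi_{i+1}+i\psi_{i-1}$ and $\int\psi_i^2=\sqrt{2\pi}\,i!$ [12].
* The Laguerre values $L_n=L_n(-1)$ satisfy $L_0=1$ and $L_{n+1}+q_nL_{n-1}=2L_n$. As $n\to\infty$, $L_n\sim n^{-1/4}e^{2\sqrt n}/(2\sqrt{\pi e})$ [13, Theorem 8.22.3].

## 3 Summary of results

Throughout, $j\ge0$ is fixed and $N\to\infty$. In each case we specify a center $m$ and a width $\ell$, and put
$$z=\frac{n-m}{\ell},\qquad \epsilon=\frac{\ell}{m},\qquad \xi=\frac nN .$$
A relation holds *in the tails* if it holds whenever $n\to\infty$ and $|z|\to\infty$, with $n\le N-1$. Each theorem asserts that a single normalization of $\phi_j$ satisfies all of its parts.

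### 3.1 The case $\rho<1$

Let $r=\sqrt\rho$, $\sigma=1-r$, $m=\sqrt{N/\sigma}$ and $\ell=m^{3/4}/\sqrt2$. Define
$$c_1=2r\sqrt\sigma,\qquad c_2=(2j+1)r\sigma^{3/4},\qquad c_4=\frac{r(22r-3\rho-15)}{16\sigma}-\frac38r\sigma j(j+1).$$
For the tails let $y=\sqrt{n/m}$, $S=\sqrt{\rho\xi^2+4\sigma\xi}$ and $\kappa=\epsilon^{-j}(2/e)^{2j+1}e^{-4\sqrt m/3-1/(4\sigma)}$. Define functions $F,I,G$ of $\xi$ by
$$e^{-F'}=\frac{2-r\xi+S}{2},\qquad I'=\frac1{rS},\qquad F(0)=I(0)=0,$$
$$S\,\frac{G'}{G}=\frac{c_4+\rho}{r}-e^{F'}-\frac{e^{-F'}}{\xi}+\Big(1-\frac{r\xi}2\Big)\Big(F''+\frac{4\sigma}{S^2}\Big),\qquad G\sim\xi^{-3/4}\quad(\xi\to0).$$

**Theorem 1.** *Fix $0<\rho<1$.*

*(a) We have*
$$\nu_j=(1-\sqrt\rho)^2+\frac{c_1}{N^{1/2}}+\frac{c_2}{N^{3/4}}+\frac{c_4}{N}+O(N^{-5/4}),$$
*and, uniformly for bounded $z$,*
$$\rho^{n/2}\phi_j(n)=\psi_j(z)+\epsilon\Big[\Big(\frac16+\frac r{2\sigma}\Big)z\psi_j(z)-\frac{z^2+8j+4}{6}\psi_j'(z)\Big]+O(N^{-1/4}).$$

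*(b) In the tails, $\phi_j\sim P_1$ for $n\le N^{5/9}$ and $\phi_j\sim P_2$ for $n\ge N^{5/9}$, where*
$$P_1=\kappa\rho^{-n/2}\frac{(y-1)^j}{\sqrt y\,(y+1)^{j+1}}\exp\Big\{\sqrt m\Big(2y-\frac23y^3\Big)+(2j+1)y+\frac{n^2}{4N}\Big\},$$
$$P_2=\kappa\rho^{-n/2}(m/N)^{3/4}G(\xi)\exp\big\{NF(\xi)+(c_1N^{1/2}+c_2N^{1/4})I(\xi)\big\}.$$

*(c) For fixed $n$, $\ \phi_j(n)\sim2\sqrt{\pi e}\,(-1)^j\kappa\,m^{1/4}\rho^{-n/2}L_n$.*

### 3.2 The case $\rho>1$

Let $m=N(1-1/\rho)$, $\ell=\sqrt{N/\rho}$ and $\alpha=1/(\rho-1)$. Define $\Lambda_n$ by
$$\sum_{n\ge0}\Lambda_n\zeta^n=(1-\zeta)^{-1-\alpha}(1-\zeta/\rho)^{\alpha}.$$

**Theorem 2.** *Fix $\rho>1$.*

*(a) We have*
$$\nu_j=\frac1N\Big(\frac\rho{\rho-1}+\rho j\Big)+O(N^{-3/2}),$$
*and $\phi_j(n)=\mathrm{He}_j(z)+o(1)$ uniformly for bounded $z$.*

*(b) In the tails, $\phi_j(n)\sim(n/m)^\alpha z^j$.*

*(c) For fixed $n$, $\ \phi_j(n)\sim(-m/\ell)^j\,m^{-\alpha}(1-1/\rho)^{-\alpha}\,\Gamma(1+\alpha)\Lambda_n$.*

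### 3.3 The case $\rho\approx1$

Let $\rho=1+\gamma N^{-1/3}$, and let $A$ be the unique positive root of $A-2/A^2=\gamma$. Put
$$\Omega=\sqrt{1+\frac4{A^3}},\qquad f=\frac1A+\frac1{A^4},\qquad g=\frac1{A^6}-\frac3{A^3}+\frac12+\Big(j+\frac12\Big)\Omega,$$
and take $m=AN^{2/3}$, $\ell=\sqrt{N/\Omega}$ and $U=(n-m)/\sqrt N$.

For the tails let $V=nN^{-2/3}$, $\beta=(\gamma-V)/2$, $s=(V-A)\sqrt{1+4/(A^2V)}$ and $\kappa=(N^{1/6}\sqrt\Omega)^j$. Define functions of $V$ by
$$\mathcal F'=-\beta-\frac s2,\qquad\mathcal F(A)=0,$$
$$s\,\frac{\mathcal G'}{\mathcal G}=g+\mathcal F''+\Big(\frac1V-\gamma V\Big)\mathcal F'+\beta\mathcal F'^2,\qquad \mathcal G\sim(V-A)^j\quad(V\to A).\tag{3.1}$$
We shall see that the following limits exist:
$$\mathcal G_0=\lim_{V\to0}V^{1/4}\mathcal G,\qquad \mathcal G_\infty=\lim_{V\to\infty}V^{\gamma f-g}\mathcal G,\qquad \mathcal F_\infty=\lim_{V\to\infty}(\mathcal F-f\log V).$$

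**Theorem 3.** *Let $\gamma$ remain bounded.*

*(a) We have*
$$\nu_j=fN^{-2/3}+gN^{-1}+O(N^{-7/6}),$$
*and, uniformly for bounded $U$,*
$$\phi_j(n)=\exp\Big\{\frac{N^{1/6}U}{A^2}+\frac{(1-\Omega)U^2}4\Big\}\big[\mathrm{He}_j(\sqrt\Omega\,U)+o(1)\big].$$

*(b) In the tails, $\phi_j(n)\sim\kappa\,\mathcal G(V)e^{N^{1/3}\mathcal F(V)}$. In particular, for $\xi$ bounded away from zero,*
$$\phi_j(n)\sim\kappa\,\mathcal G_\infty e^{N^{1/3}\mathcal F_\infty}\,(N^{1/3}\xi)^{N^{1/3}f+g-\gamma f}\,e^{(1-\gamma f)/\xi}.\tag{3.2}$$

*(c) For fixed $n$, $\ \phi_j(n)\sim2\sqrt{\pi e}\,\kappa\,\mathcal G_0N^{1/6}e^{N^{1/3}\mathcal F(0)}L_n$.*

These are the asymptotic formulas of [4, section 3], with the free constant $k_0$ set to one. The two contour integrals there equal $eL_n$ and $\Lambda_n$.

The one difference is the constant in (3.2). The arXiv version of [4] has $-f\log A-(1-\gamma f)/A$ in place of $\mathcal F_\infty$, and $A^{j-g+\gamma f}$ in place of $\mathcal G_\infty$. This leaves out convergent integrals over $(A,\infty)$. For example, when $\gamma=0$ the term missing from $\mathcal F_\infty$ is $\int_A^\infty\mathcal F'^2\,dV/V>0$.

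## 4 Proofs

We first prove two lemmas common to all cases. Parts (a) need only the first. Below, $c$ and $C$ are positive constants that may change from line to line.

### 4.1 The central range

Write $O_*(\eta)$ for a quantity bounded by $C\eta(1+|z|)^C$ for all $n$. Our quantities are at most polynomially large in $N$. So such a bound needs checking only for $|n-m|\le cm$, because elsewhere $|z|\ge c/\epsilon$ exceeds a positive power of $N$.

Let $(a,\eta)=(r,\epsilon^4)$ in the case $\rho<1$, and $(a,\eta)=(1,\epsilon)$ in the other two cases. Set $\omega=a/\ell^2$. The formula for $a_n$ gives $a+O(\eta)$ at $n=m$, and its derivative is $O(1/N)$ for $|n-m|\le cm$. Hence $a_n=a+O_*(\eta)$ and $\ell(a_{n+1}-a_n)=O_*(\eta)$. If $v(z)$ is a polynomial times $e^{-z^2/4}$, sampled on the lattice, Taylor's formula in (2.2) therefore gives
$$(\mathbf Hv)_n=-\omega v''(z)+W_nv(z)+O(\omega\eta e^{-|z|}).\tag{4.1}$$

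**Lemma 1.** *Suppose that $W_n=E+\omega[z^2/4+O_*(\epsilon)]$, with $E$ independent of $n$. Then*
$$\nu_j=E+\omega\big[j+\tfrac12+O(\epsilon)\big].$$
*Suitably normalized, $u$ is uniformly bounded, and $u_n=\psi_j(z)+o(1)$ uniformly for bounded $z$. For some constant $M_0$, on each of the ranges $z\le-M_0$ and $z\ge M_0$, $u$ has one sign and $|u|$ increases toward $m$.*

*Proof.* Let $\mathbf K=(\mathbf H-E)/\omega$ and $\mu=(\nu_j-E)/\omega$. The quadratic form of $\mathbf H$ is $\sum a_n(v_n-v_{n-1})^2+\sum W_nv_n^2$. Testing it on $j+1$ fixed tent functions of $z$ with separated supports gives $\mu\le C$, by the min-max principle.

For a large constant $M_0$, the value of $W_n$ near $z=\pm M_0$ exceeds both $\nu_j$ and the value near $z=0$. By convexity, $W_n>\nu_j$ whenever $|z|\ge M_0$. With $J_n=a_n(u_n-u_{n-1})$ we have
$$J_{n+1}-J_n=(W_n-\nu_j)u_n,\qquad J_0=J_N=0.$$
Since $u_0$ and $u_{N-1}$ are nonzero, induction from each end proves the last assertion of the lemma.

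Normalize so that $u_k=\max|u|=1$ for some $k$. Then $J_k\ge0\ge J_{k+1}$, so $W_k\le\nu_j$. Thus $|z|<M_0$ at $k$, and $\mu$ is bounded below. For bounded $z$, the quantity $u_n'=J_n/(\omega\ell)$ satisfies
$$\ell(u_n-u_{n-1})=(1+o(1))u'_n,\qquad \ell(u'_{n+1}-u'_n)=\big(z^2/4-\mu+o(1)\big)u_n .$$
As $u'_k\ge0\ge u'_{k+1}$, both $u$ and $u'$ are locally bounded and Lipschitz in $z$, uniformly in $N$. By the Arzelà–Ascoli theorem, every subsequence has a further one along which $\mu\to\mu_*$ and $(u,u')\to(\psi,\psi')$ locally uniformly, where
$$-\psi''+z^2\psi/4=\mu_*\psi,\qquad\max|\psi|=1.$$
So $\mu_*=i+\frac12$ and $\psi$ is a multiple of $\psi_i$, for some $i$.

The zeros of $\psi_i$ are simple and $u'$ converges. Hence $u$ eventually has exactly $i$ sign changes in a large window, and it has none outside. Therefore $i=j$. After a choice of sign and scale, $u\to\psi_j$ along the whole sequence.

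Finally, let $\langle u,v\rangle=\ell^{-1}\sum u_nv_n$. By symmetry, for any $v$ and $\tilde\mu$,
$$(\mu-\tilde\mu)\langle u,v\rangle=\langle u,(\mathbf K-\tilde\mu)v\rangle.\tag{4.2}$$
Take $v=\psi_j$ and $\tilde\mu=j+\frac12$. The right side is $O(\epsilon)$ by (4.1), while $\langle u,v\rangle\to\int\psi_j^2$ by dominated convergence. ∎

### 4.2 The tails

Let $T_M=\{n:\ M\le n\le N-1,\ |z|\ge M\}$, which has a left part and a right part. Call a nonnegative quantity *negligible* if its upper limit as $N\to\infty$ tends to zero as $M\to\infty$. Put
$$\Delta=\min(n,|n-m|),\qquad \tau_n=|n-m|\Big(\frac1N+\frac1{m\sqrt n}\Big).$$
In all three cases $\tau$ is bounded and $N^{-1}+m^{-3/2}\asymp\ell^{-2}$. We have $\tau\ge cn^{-1/2}$ for $n\le m/2$, and $\tau\ge c\ell^{-2}\min(|n-m|,m)$ for $n\ge m/2$. Also $\tau\ge|n-m|/N$. It follows that on $T_M$
$$\tau\Delta\ge c\sqrt M,\qquad \sum\frac1{\tau\Delta^2}=O(M^{-1/2}+\epsilon^2),\qquad\sum\frac1\tau=O(N\log N).\tag{4.3}$$

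Given a trial function $P$, set $v_n=\sqrt{w_n}P(n)$ and $R_n=\nu_j-(\mathbf Hv)_n/v_n$.

**Lemma 2.** *Assume the hypothesis of Lemma 1. Suppose that, on $T_M$ for large $M$, the ratios $P(n\pm1)/P(n)$ lie between positive constants, and that*

1. *$|v|$ grows by a factor of at least $1+c\tau$ at each step toward $m$;*
2. *$\sum_{T_M}|R_n|/\tau_n$ is negligible;*
3. *$\phi_j(n)/P(n)-\mathrm{He}_j(z)/z^j\to0$ whenever $z$ has a finite nonzero limit.*

*Then $\sup_{T_M}|\phi_j/P-1|$ is negligible. In particular, $\phi_j\sim P$ in the tails.*

*Proof.* On the left part put $Y_n=a_{n+1}u_{n+1}/u_n$ and $\tilde Y_n=a_{n+1}v_{n+1}/v_n$. Subtracting the recurrences for $u$ and $v$ gives
$$Y_{n+1}-\tilde Y_{n+1}=\frac{u_n}{u_{n+1}}\,\frac{v_n}{v_{n+1}}\,(Y_n-\tilde Y_n)-R_{n+1}.$$
Here $0<u_n/u_{n+1}\le1$ by Lemma 1. Also $\tau_n/\tau_{n+1}=1+O(1/\Delta)$. By condition 1 and (4.3), the quantity $d_n=|Y_n-\tilde Y_n|/\tau_n$ therefore satisfies
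$$d_{n+1}\le(1-c\tau_n)d_n+|R_{n+1}|/\tau_{n+1}.\tag{4.4}$$

We have $0<Y_n\le1+b_n-\nu_j$ and $\tilde Y_n=b_nP(n+1)/P(n)\asymp1$. Iterating (4.4) from $\lceil M/2\rceil$ thus gives
$$d_M\le C\sqrt Me^{-c\sqrt M}+\sum_{T_{M/2}}|R_n|/\tau_n,$$
which is negligible. Summing (4.4) from $M$ onward shows that $\sum\tau_nd_n=\sum|Y_n-\tilde Y_n|$ is negligible. So is $\sum|\log(Y_n/\tilde Y_n)|$, and this is the total variation of $\log|\phi_j/P|$ on the left part.

On the right part we argue downward, with $Y_n=a_nu_{n-1}/u_n$ and $\tilde Y_n=q_nP(n-1)/P(n)$. The starting value is $d_{N-1}=|R_{N-1}|/\tau_{N-1}$, because $a_N=0$.

At the inner ends of the two parts, $\phi_j/P\to\mathrm{He}_j(\pm M)/(\pm M)^j$ by condition 3. This tends to one as $M\to\infty$. ∎

To check conditions 1 and 2 we treat $n$ as real and let $\Theta=P'/P$. For each formula in parts (b) we shall have $\Theta=O(1)$, $\Theta'=O(\Delta^{-1})$ and $\Theta''=O(\Delta^{-2})$. Then
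$$\log\frac{v_{n+1}}{v_n}=\tfrac12\log b_n+\Theta+O(\Delta^{-1}),\tag{4.5}$$
$$R_n=(b_ne^\Theta+q_ne^{-\Theta})(1+\tfrac12\Theta')-1-b_n+\nu_j+O(\Delta^{-2}).\tag{4.6}$$
By (4.3), these error terms do not affect the conditions.

Parts (c) all follow in the same way. For fixed $n$, (2.1) shows that $\phi_j(n)/\phi_j(0)$ tends to the solution $X_n$ of the limiting recurrence with $X_0=1$. Suppose that $P(n)\sim k_NX_n^*$ for fixed $n\ge1$, where $X_n^*\sim X_n$ as $n\to\infty$. Applying Lemma 2 at $n=M$, and then letting $M\to\infty$, gives $\phi_j(0)\sim k_N$. Hence
$$\phi_j(n)\sim k_NX_n\qquad(n\text{ fixed}).\tag{4.7}$$

### 4.3 The case $\rho<1$

*Part (a).* Here $\omega=2rm^{-3/2}$ and $\epsilon^4=1/(4m)$. For $x=n/m=1+\epsilon z$ near one,
$$\frac{a_n}r=1-\frac\xi2-\frac1{2n}-\frac{\xi^2}8+\frac3{8n^2}+\frac1{4N}+O(N^{-3/2}),$$
and so
$$W_n=\sigma^2+\frac rm\Big(x+\frac1x\Big)+\frac rN\Big(\frac{x^2}{4\sigma}-\frac{5\sigma}{4x^2}-r\Big)+O(N^{-3/2}).$$
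Let $E$ be the value of the explicit terms at $x=1$. Then
$$\frac{W_n-E}{\omega}=\frac{z^2}4+\epsilon K_1+\epsilon^2K_2+\epsilon^3K_3+O_*(\epsilon^4),$$
where $K_1=-z^3/4$, $K_2=z^4/4$ and $K_3$ is an odd polynomial. Thus Lemma 1 applies.

We sharpen it by the Rayleigh–Schrödinger recursion. Starting from $v^{(0)}=\psi_j$, solve
$$\Big(-\frac{d^2}{dz^2}+\frac{z^2}4-j-\frac12\Big)v^{(l)}=\sum_{i=1}^l(\mu_i-K_i)v^{(l-i)},\qquad v^{(l)}\perp\psi_j,\quad l=1,2,3.$$
The operator on the left multiplies $\psi_i$ by $i-j$. So each step determines $\mu_l$ and a finite combination $v^{(l)}$ of the $\psi_i$. Parity gives $\mu_1=\mu_3=0$, and differentiation verifies that
$$v^{(1)}=\tfrac16\big[z\psi_j-(z^2+8j+4)\psi_j'\big].$$
Since $z^3\psi_j=\psi_{j+3}+3(j+1)\psi_{j+1}+3j^2\psi_{j-1}+j(j-1)(j-2)\psi_{j-3}$, the second step gives the familiar value
$$\mu_2=\frac{6j^2+6j+3}4-\frac{30j^2+30j+11}{16}=\frac{1-6j(j+1)}{16}.$$

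Let $v=\sum_{l=0}^3\epsilon^lv^{(l)}$ and $\tilde\mu=j+\frac12+\epsilon^2\mu_2$. By (4.1), $(\mathbf K-\tilde\mu)v=O(\epsilon^4e^{-|z|})$. Then (4.2) gives $\nu_j=E+\omega\tilde\mu+O(N^{-5/4})$. As $\omega\epsilon^2=r\sigma/N$, this is the stated expansion, with
$$c_4=r\Big(\frac1{4\sigma}-\frac{5\sigma}4-r\Big)+r\sigma\mu_2 .$$

By Lemma 1 for the neighboring indices, all other eigenvalues of $\mathbf K$ are eventually at distance at least $\frac12$ from $\tilde\mu$. Hence $v$ differs from its projection on $u$ by $O(\epsilon^4)$ in norm, and so by $O(\ell^{1/2}\epsilon^4)=O(\epsilon^{5/2})$ at each point. For bounded $z$,
$$\log\frac{w_{n+1}}{w_n}=\log\frac{b_n}{q_{n+1}}=\log\rho-\frac r{\sigma m}+O(\epsilon/m).$$
Thus $w_n^{-1/2}$ is proportional to $\rho^{-n/2}[1+r\epsilon z/(2\sigma)+O(\epsilon^2)]$. Multiplying by $v$ completes (a).

*Part (b).* Let $n_1=\lfloor N^{5/9}\rfloor$, and first take $n\le n_1$. For $P_1$ we have $\Theta=-\log r+\theta+\chi$, where
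$$\theta=\frac{m-n}{m\sqrt n},\qquad\chi=\frac\xi2+\frac1{2my}\Big[\frac j{y-1}-\frac1{2y}-\frac{j+1}{y+1}+2j+1\Big].$$
With $\delta=\xi+1/\Delta$, both $\theta^2$ and $\chi$ are $O(\delta)$, and $\chi'=O(\delta^2)$. The right side of (4.5) is $\theta+O(\delta)$. Since $|\theta|\asymp\tau$ and $\xi=o(\tau)$, condition 1 holds. Next, (4.6) gives
$$\frac{R_n}r=\Big[\theta^2-\sigma\xi-\frac1n+\frac2m\Big]+\Big[2\theta\chi+\theta'+\Big(\frac1n-\xi\Big)\theta+\frac{2j+1}{m^{3/2}}\Big]+O(\delta^2).$$
Both brackets vanish identically. Splitting the sum at $2m$, we get $\sum\xi^2/\tau=O(N^{-1/4}\log N+N^{-1/9})$. This gives condition 2 on this range.

Now take $n\ge n_1$, where $\tau\asymp\sqrt\xi$. As $\xi\to0$, the definitions give
$$F'=-\sqrt{\sigma\xi}+\frac\xi2+O(\xi^{3/2}),\qquad I=\frac{\sqrt\xi}{r\sqrt\sigma}+O(\xi^{3/2}),\qquad\frac{G'}G=-\frac3{4\xi}+O(\xi^{-1/2}).\tag{4.8}$$
These are convergent expansions in powers of $\sqrt\xi$, so they may be differentiated. For $P_2$ we have $\Theta=-\log r+F'+\chi$, where now
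$$\chi=\frac{c_1N^{-1/2}+c_2N^{-3/4}}{rS}+\frac{G'}{NG}=O(n^{-1/2}),\qquad\chi^2=\frac{4\sigma}{NS^2}+O\Big(\frac{N^{-1/4}}n\Big).$$
The right side of (4.5) is at most $F'+O(n^{-1/2})\le-c\sqrt\xi$, which is condition 1. Since $(1-\xi)e^{F'}=(2-r\xi-S)/2$, (4.6) becomes
$$\frac{R_n}r=-S\chi+\Big(1-\frac{r\xi}2\Big)\Big(\chi^2+\frac{F''}N\Big)-\frac{e^{F'}}N-\frac{e^{-F'}}n+\frac{\nu_j-\sigma^2+\rho/N}r+O(n^{-3/2}).$$
By (a) and the definition of $G$, this is $O(N^{-1/4}/n)$. Hence $\sum|R_n|/\tau_n=O(N^{1/4}n_1^{-1/2})\to0$.

At $n_1$, (4.8) shows that $P_2/P_1\to1$, and that both logarithmic derivatives equal $-\log r-\sqrt{\sigma\xi}\,(1+o(1))$. Rescale $P_2$ to agree with $P_1$ at $n_1$, and join them into one function $P$. The join changes only $R_{n_1}$, and only by $o(\tau)$. Condition 3 holds because $P_1\sim\rho^{-n/2}z^je^{-z^2/4}$ for bounded $z\ne0$. Lemma 2 now gives (b).

*Part (c).* Here $X_n=\rho^{-n/2}L_n$. For fixed $n\geq1$ we have $P_1\sim(-1)^j\kappa m^{1/4}\rho^{-n/2}n^{-1/4}e^{2\sqrt n}$. Apply (4.7). ∎

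### 4.4 The case $\rho>1$

*Part (a).* In this case and the next, we expand $a_n=\sqrt{(b_n+\rho/N)q_n}$ and $a_{n+1}=\sqrt{b_nq_{n+1}}$ for $|n-m|\le cm$. This gives
$$W_n=\frac1n+\big(\sqrt{b_n}-\sqrt{q_n}\big)^2-\frac\rho{2N}\sqrt{\frac{q_n}{b_n}}+O(n^{-2}).\tag{4.9}$$
Now $\omega=\rho/N$ and $b_n=1-z/\ell-\omega$, so
$$W_n=\frac1m-\frac\omega2+\omega\Big[\frac{z^2}4+O_*(\epsilon)\Big].$$
Lemma 1 gives $\nu_j=1/m+j\omega+O(N^{-3/2})$. For bounded $z$ we have $\log(w_{n+1}/w_n)=-z/\ell+O(1/N)$. So $w_n^{-1/2}$ is proportional to $e^{z^2/4}(1+o(1))$, which proves (a).

*Part (b).* For $P=(n/m)^\alpha z^j$ we have $\Theta=\alpha/n+j/(n-m)=O(1/\Delta)$ and $\Theta'=O(\Delta^{-2})$. Since $\tau\asymp|n-m|/N$, the term $\frac12\log b_n$ in (4.5) gives condition 1. Using $\alpha\omega=1/m$ in (4.6), we get
$$R_n=-\omega(n-m)\Theta+\nu_j-\frac1n+O(\Delta^{-2})=O(N^{-3/2}+\Delta^{-2}).$$
Condition 2 follows from (4.3), and condition 3 from (a).

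*Part (c).* The limiting recurrence is $\rho X_{n+1}+q_nX_{n-1}=(1+\rho)X_n$. Its generating function satisfies $(1-\zeta)(\rho-\zeta)X'=(1+\rho-\zeta)X$, so $X_n=\Lambda_n$. The singularity at $\zeta=1$ gives $\Lambda_n\sim(1-1/\rho)^\alpha n^\alpha/\Gamma(1+\alpha)$. Apply (4.7). ∎

### 4.5 The case $\rho\approx1$

*Part (a).* Put $h=N^{-1/3}$, so that $\omega=\Omega h^3$ and
$$b_n=1+2h\beta-h^2\gamma V+O(h^3).\tag{4.10}$$
All estimates below are uniform for bounded $\gamma$. The equation for $A$ gives the identity
$$\frac1V+\beta^2=f+\frac{s^2}4.\tag{4.11}$$
Thus (4.9) becomes
$$W_n=h^2\Big(f+\frac{s^2}4\Big)+h^3\Big[\beta\Big(\frac1V-\gamma V-\beta^2\Big)-\frac12\Big]+O(h^4).$$
At $V=A$ we have $\beta=-A^{-2}$, $s=0$ and $s'=\Omega$, and the square bracket equals $A^{-6}-3A^{-3}+\frac12$. So Lemma 1 applies with $E=h^2f+h^3(A^{-6}-3A^{-3}+\frac12)$, and it gives the expansion of $\nu_j$.

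For bounded $U$ we have $\log(w_{n+1}/w_n)=2h\beta+O(h^2)$. Summing shows that $w_n^{-1/2}$ is proportional to $\exp\{N^{1/6}U/A^2+U^2/4+o(1)\}$. Since $z=\sqrt\Omega\,U$, this proves (a).

*Part (b).* We have $\mathcal F'(A)=A^{-2}$ and $\mathcal F''(A)=(1-\Omega)/2$. The right side of (3.1) therefore equals $j\Omega$ at $V=A$. So $\mathcal G'/\mathcal G$ has residue $j$ there, $\mathcal G$ is well defined, and condition 3 holds.

By (4.11),
$$\mathcal F'^2+2\beta\mathcal F'+f-1/V=0.\tag{4.12}$$
From this and (3.1) we obtain the following expansions, which may be differentiated:
$$\mathcal F'=V^{-1/2}+O(1),\qquad \frac{\mathcal G'}{\mathcal G}=-\frac1{4V}+O(V^{-1/2})\qquad(V\to0),$$
$$\mathcal F'=\frac fV+\frac{\gamma f-1}{V^2}+O(V^{-3}),\qquad\frac{\mathcal G'}{\mathcal G}=\frac{g-\gamma f}V+O(V^{-2})\qquad(V\to\infty).$$
They show that $\mathcal G_0$, $\mathcal G_\infty$ and $\mathcal F_\infty$ exist, the first two being nonzero. They also show that (3.2) follows from the first formula in (b).

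For that formula $\Theta=\theta+\chi$, where $\theta=h\mathcal F'$ and $\chi=h^2\mathcal G'/\mathcal G=O(1/\Delta)$. By (4.10), the right side of (4.5) is at most
$$-hs/2+O\big(h^2(1+V)+1/\Delta\big),$$
and it has this form exactly when $V\le A$. Since $h|s|\asymp\tau$ and $h^2(1+V)=o(\tau)$ on $T_M$, condition 1 holds.

Next, $|\theta|+n|\theta'|=O\big(h/\sqrt{V(1+V)}\big)$. This bound is $O(n^{-1/2})$, and its product with $b_n-1$ is $O(h^2+1/n)$. Therefore (4.6) gives
$$R_n=\theta^2+2\theta\chi+\theta'+(b_n-1)\Big(\theta+\chi+\frac{\theta^2}2\Big)+\frac{\theta-1}n+\nu_j+O(h^4+\Delta^{-2}).$$
Insert (4.10) and the expansion of $\nu_j$. The coefficient of $h^2$ vanishes by (4.12), and that of $h^3$ vanishes by (3.1). What remains is $O(N^{-7/6}+\Delta^{-2})$. Condition 2 follows from (4.3), and Lemma 2 gives (b).

*Part (c).* Here $X_n=L_n$. For fixed $n\geq1$ we have $P(n)\sim\kappa\,\mathcal G_0N^{1/6}e^{N^{1/3}\mathcal F(0)}n^{-1/4}e^{2\sqrt n}$. Apply (4.7). ∎

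## References

[1] L. Kleinrock, *Time-shared systems: A theoretical treatment*, J. ACM 14 (1967), 242–261.

[2] D. Mitra and J. A. Morrison, *Asymptotic expansions of moments of the waiting time in closed and open processor-sharing systems with multiple job classes*, Adv. in Appl. Probab. 15 (1983), 813–839.

[3] J. A. Morrison, *Asymptotic analysis of the waiting-time distribution for a large closed processor-sharing system*, SIAM J. Appl. Math. 46 (1986), 140–170.

[4] Q. Zhen and C. Knessl, *On spectral properties of finite population processor shared queues*, Math. Methods Oper. Res. 77 (2013), 147–176; arXiv:1309.2701.

[5] Q. Zhen, J. S. H. van Leeuwaarden, and C. Knessl, *On the sojourn time distribution in a finite population Markovian processor sharing queue*, IMA J. Appl. Math. 82 (2017); arXiv:1309.2700.

[6] B. Simon, *Semiclassical analysis of low lying eigenvalues I*, Ann. Inst. H. Poincaré Sect. A 38 (1983), 295–308.

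[7] M. Klein and E. Rosenberger, *Harmonic approximation of difference operators*, arXiv:1706.06357.

[8] M. Keller, L. Pettinari, and C. J. F. van de Ven, *Coupling of the continuum and semiclassical limit. Part I: convergence of eigenvalues*, arXiv:2602.23156.

[9] J.-R. Chazottes, P. Collet, and S. Méléard, *Large population limit of the spectrum of killed birth-and-death processes*, arXiv:2204.10748.

[10] J. S. Geronimo and D. T. Smith, *WKB (Liouville–Green) analysis of second order difference equations and applications*, J. Approx. Theory 69 (1992), 269–301.

[11] F. R. Gantmacher and M. G. Krein, Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, AMS Chelsea, Providence, 2002.

[12] W. Magnus, F. Oberhettinger, and R. P. Soni, Formulas and Theorems for the Special Functions of Mathematical Physics, Springer-Verlag, New York, 1966.

[13] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, 1975.
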